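# Asymptotically sharp $S$-$SDDS$ error bound for linear complementarity problems of symmetric $B$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Han and Wang proposed the error bound $(n-1)\mu$ for the linear complementarity problem of an $S$-$SDDS$-$B$ matrix of order $n$, where $\mu$ is computed from pairs of rows. We study the best bound that depends only on $n$ and $\mu$. For symmetric $B$-matrices it is $(1+o(1))\max\{n,\,2\mu\ln n/\ln\ln n\}$ as $n\to\infty$, uniformly in $\mu\ge1$. For symmetric $S$-$SDDS$-$B$ matrices of fixed order it grows like $\mu^{\lfloor n/2\rfloor}$. For nonsymmetric $B$-matrices of order $n\ge4$ no such bound exists. Thus the proposed bound can be greatly improved in the first case, and it fails in the other two when $n\ge4$.

**Keywords:** error bound; linear complementarity problem; $S$-$SDDS$-$B$ matrices; symmetric $B$-matrices; lower bound

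**Mathematics Subject Classification:** 15A60, 65G50, 90C31, 90C33

## 1. Introduction

Convex quadratic programs, contact problems and discretized obstacle problems lead to linear complementarity problems (LCPs), often with a symmetric matrix, see [2]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP$(A,q)$ asks for $x$ with
$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0.$$
Recall that a $Z$-matrix has nonpositive off-diagonal entries and a $P$-matrix has positive principal minors. For a $P$-matrix there is exactly one solution $x^*$, and Chen and Xiang [3] proved that
$$\|x-x^*\|_\infty\le\kappa(A)\,\|\min\{x,Ax+q\}\|_\infty,\qquad \kappa(A)=\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty,$$
where $D=\operatorname{diag}(d_i)$.

For the $B$-matrices of Peña [4], an estimate of $\kappa(A)$ was given by García-Esnaola and Peña [5] and refined in [6, 7]. There are also estimates for $SB$-matrices [8], $B_\pi^R$-matrices [9] and $B_1$-matrices [10]. The usual proof bounds the inverse of a $Z$-matrix and then pays a factor $n-1$ for a rank-one correction.

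Liu, Han and Wang [1] applied this method to the sparse $S$-$SDDS$ matrices of Kolotilina [11]. Their Theorem 3.1 states that every $S$-$SDDS$-$B$ matrix satisfies
$$\kappa(A)\le(n-1)\,\mu_S(A).\tag{1.1}$$
The quantity $\mu_S(A)$, recalled in Section 2, compares a row in $S$ with a row outside $S$ only when a nonzero entry of the $Z$-matrix joins them. Their main application is to $B$-matrices.

In this paper we ask how large $\kappa(A)$ can be when $\mu_S(A)\le\mu$. Put
$$\Lambda_n=\frac{\ln n}{\ln\ln n+\ln\ln\ln n},\qquad \varepsilon_n=\frac1{\ln\ln n}.$$

* For symmetric $B$-matrices, the supremum is $(1+O(\varepsilon_n))\max\{n,2\mu\Lambda_n\}$, uniformly in $\mu\ge1$ (Theorem 3.1). This is our main result. For $n\ge29$, an explicit upper bound for these matrices is never worse than (1.1) or the bound of [5] (Theorem 3.2).
* For symmetric $S$-$SDDS$-$B$ matrices of fixed order, the supremum has order $\mu^{\lfloor n/2\rfloor}$ as $\mu\to\infty$ (Theorem 3.3).
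* For general $B$-matrices, the supremum is infinite when $n\ge4$ and $\mu\ge2$ (Example 2).

In particular, (1.1) is false in the stated generality. Example 2 also contradicts the inverse estimate in the form quoted in [1, Lemma 2.2], so we use neither statement.

We split a symmetric matrix into a $Z$-matrix and all-one blocks, as Qi and Song [12] did for $B$-tensors. The upper bound then uses level sets, in the classical manner of De Giorgi and Stampacchia. The lower bound adds entries that $\mu_S$ does not detect. Ding and Peres [13] constructed a change of order $\ln n/\ln\ln n$ in a related setting, that of mixing times under bounded changes of edge weights. Their problem and construction differ from ours.

Section 2 contains notation and basic lemmas, Section 3 the bounds and constructions, and Section 4 two examples.

## 2. Preliminaries

Let $n\ge2$, $\langle n\rangle=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. We write $e$ for the all-one vector, $\mathbf 1_T$ for the indicator vector of $T$, and $A_J$ for the principal submatrix on $J$. Inequalities between vectors or matrices are entrywise. Constants in $O(\cdot)$ are absolute, and statements involving $\Lambda_n$ concern sufficiently large $n$.

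Given $S\subseteq\langle n\rangle$, call $S$ and $\bar S$ the two *sides*, and write $i\sim j$ if $i$ and $j$ are on the same side. For a $Z$-matrix $B=(b_{ij})$, let
$$\alpha_i=b_{ii}-\sum_{j\sim i,\,j\ne i}|b_{ij}|,\qquad c_i=\sum_{j\not\sim i}|b_{ij}|,\qquad \beta_i=\alpha_i-c_i,\qquad \rho_i=c_i/\alpha_i .$$
Thus $\beta_i$ is the $i$th row sum, and
$$(Bx)_i=\alpha_ix_i+\sum_{j\sim i}|b_{ij}|(x_i-x_j)-\sum_{j\not\sim i}|b_{ij}|x_j.\tag{2.1}$$
We call $(i,j)$ a *crossing pair* if $i\not\sim j$ and $b_{ij}\ne0$.

**Definition 2.1.** [11] *A $Z$-matrix $B$ with positive diagonal is $S$-$SDDS$ if all $\alpha_i>0$ and $\rho_i\rho_j<1$ for every crossing pair.*

For such a matrix put
$$\nu(B)=\max\left\{\max_i\frac1{\alpha_i},\ \max_{(i,j)\text{ crossing}}\frac{\alpha_j+c_i}{\alpha_i\alpha_j-c_ic_j}\right\}.\tag{2.2}$$
This is the quantity in [1, Lemma 2.2]. Note that $\nu(tB)=\nu(B)/t$ for $t>0$.

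**Definition 2.2.** [1, 4] *For $A=(a_{ij})$, let $r_i=\max\{0,a_{ij}:j\ne i\}$ and $B^+=(b_{ij})=A-re^T$. Then $A$ is a $B$-matrix if $B^+$ has positive row sums. It is an $S$-$SDDS$-$B$ matrix if $B^+$ has positive diagonal and is $S$-$SDDS$.*

A $B$-matrix is $S$-$SDDS$-$B$ for every $S$. With $\alpha_i$, $c_i$ and the crossing pairs taken from $B^+$, the quantity in (1.1) is
$$\mu_S(A)=\max\left\{1,\ \max_i\frac1{\alpha_i},\ \max_{(i,j)\text{ crossing}}\frac{\alpha_j\max\{\alpha_i,1\}+c_i\max\{\alpha_j,1\}}{\alpha_i\alpha_j-c_ic_j}\right\}.\tag{2.3}$$
In [1] the terms $1/\alpha_i$ are included only when $c_i=0$. This gives the same values in (2.2) and (2.3), since otherwise a crossing pair $(i,j)$ gives a larger term.

**Lemma 2.1.** [14] *For a $P$-matrix $A$, $\kappa(A)$ is the maximum of $\|x\|_\infty$ over all $J\subseteq\langle n\rangle$ and all $x$ such that*
$$|(Ax)_i|\le1\quad(i\in J),\qquad |x_i|\le1\quad(i\notin J).\tag{2.4}$$

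Indeed, by Cramer's rule each component of $(I-D+DA)^{-1}f$ is a linear fractional function of each $d_i$, without a pole in $[0,1]$. So it suffices to take $d\in\{0,1\}^n$.

**Lemma 2.2.** [15] *A $Z$-matrix has a nonnegative inverse if it has positive row sums, or has positive column sums, or is symmetric positive definite.*

**Lemma 2.3.** *Let $A$ be an $S$-$SDDS$-$B$ matrix and $\mu=\mu_S(A)$.*

*(i) $\nu(B^+)\le\mu$, with equality if all $\alpha_i\le1$. Moreover, $\rho_i\le\mu-1$ for all $i$.*

*(ii) If $A$ is a $B$-matrix and $\beta=\min\{1,\beta_1,\dots,\beta_n\}$, then $1-\beta\le\mu-1$ and $\nu(B^+)\le1/\beta$.*

*Proof.* The first assertion follows by comparing (2.2) and (2.3). By (2.3), $\mu\ge(\max\{\alpha_i,1\}+c_i)/\alpha_i$ for every $i$. This gives $\rho_i\le\mu-1$. If $\beta_i>0$, it also gives
$$\mu-1\ge\frac{\max\{\alpha_i,1\}-\beta_i}{\alpha_i}\ge1-\beta_i .$$
The last assertion follows from $\alpha_i\ge\beta_i$ and the identity
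$$\alpha_i\alpha_j-c_ic_j=\beta_i\alpha_j+c_i\beta_j.\tag{2.5}$$
□

## 3. Main results

For a symmetric matrix $A$, put
$$R=(\min\{r_i,r_j\}),\qquad G=(g_{ij})=((r_i-r_j)_+),\qquad M=A-R=B^++G.$$
Since $a_{ij}\le\min\{r_i,r_j\}$ for $i\ne j$, $M$ is a symmetric $Z$-matrix. We denote its off-diagonal entries by $-w_{ij}$. With $T_t=\{i:r_i>t\}$, we have
$$R=\int_0^\infty\mathbf 1_{T_t}\mathbf 1_{T_t}^T\,dt,\qquad G=\int_0^\infty\mathbf 1_{T_t}(e-\mathbf 1_{T_t})^T\,dt.\tag{3.1}$$
We first check that symmetric $S$-$SDDS$-$B$ matrices are positive definite, and hence are $P$-matrices.

**Lemma 3.1.** *Let $A$ be a symmetric $S$-$SDDS$-$B$ matrix. Then each $M_J$, with the induced sides, is $S$-$SDDS$ and satisfies $\nu(M_J)\le\nu(B^+)$. Moreover, $\lambda_{\min}(A)\ge1/\nu(B^+)$.*

*Proof.* Passing from $B^+$ to $M_J$ decreases no $\alpha_i$, increases no $c_i$, and creates no crossing pair. The fraction in (2.2) equals $(1/\alpha_i+\rho_i/\alpha_j)/(1-\rho_i\rho_j)$, so the first assertion follows.

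Now take $\alpha_i,c_i$ from $M$ and let $\lambda=1/\nu(M)$, so that all $\alpha_i\ge\lambda$. If $(i,j)$ is a crossing pair of $M$, then so is $(j,i)$. Hence the inverse of $\begin{pmatrix}\alpha_i&-c_i\\-c_j&\alpha_j\end{pmatrix}$ has infinity norm at most $1/\lambda$. The eigenvalues of this matrix are real and positive, so both are at least $\lambda$. Thus $(\alpha_i-\lambda)(\alpha_j-\lambda)\ge c_ic_j$. By (2.1), summing over unordered crossing pairs,
$$x^T(M-\lambda I)x\ge\sum_{\{i,j\}}w_{ij}\left(\frac{\alpha_i-\lambda}{c_i}x_i^2+\frac{\alpha_j-\lambda}{c_j}x_j^2-2x_ix_j\right)\ge0.$$
Finally, $R$ is positive semidefinite by (3.1). □

The next lemma is the source of $\Lambda_n$. We shall use the increasing function $\phi(t)=\ln t+2\ln\ln t$, which satisfies
$$\phi(\Lambda_n)=\ln\ln n+\ln\ln\ln n+O(1)=\frac{\ln n}{\Lambda_n}+O(1).\tag{3.2}$$

**Lemma 3.2.** *Let $M$ be a symmetric $Z$-matrix of order at most $n$, with positive row sums and $\nu(M)\le1$. Put $v=M^{-1}e$ and $V=\|v\|_\infty=\|M^{-1}\|_\infty$.*

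*(i) If $k\ge1$ is an integer and $V\ge k+2$, then $k!\le2\min\{n,\|v\|_1\}$.*

*(ii) $V\le(1+O(\varepsilon_n))\Lambda_n$.*

*Proof.* Here $\alpha_i,c_i,\beta_i,\rho_i$ refer to $M$, so $0\le\rho_i<1$. By (2.5) and $\nu(M)\le1$, every crossing pair satisfies
$$\frac{1-\beta_i}{c_i}\le\frac{\beta_j-1}{\alpha_j}.$$
Let $p_{ij}=(1-\beta_i)_+w_{ij}/c_i$ for crossing pairs, and $p_{ij}=0$ otherwise. Then $p_{ij}\le w_{ij}(\beta_j-1)_+/\alpha_j$. Also, $c_i=0$ implies $\beta_i=\alpha_i\ge1$. Using $w_{ij}=w_{ji}$ in the last inequality, we get
$$\sum_jp_{ij}=(1-\beta_i)_+,\qquad p_{ij}\le(1-\rho_j)w_{ij},\qquad\sum_ip_{ij}\le\rho_j(\beta_j-1)_+.\tag{3.3}$$

Define the nonincreasing function $F(t)=\sum_{i:\,v_i\ge t}\beta_i$. Fix $t\ge1$ and let $U=\{i:v_i\ge t\}$. For $j\notin U$ put
$$\delta_j=t-v_j>0,\qquad P_j=\sum_{i\in U}p_{ij}\le\rho_j\beta_j.$$
By (3.3),
$$|U|-F(t)=\sum_{i\in U}(1-\beta_i)_+-\sum_{j\in U}(\beta_j-1)_+\le\sum_{j\notin U}P_j.\tag{3.4}$$
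Next, add the equations $(Mv)_i=1$ over $i\in U$. The terms $w_{ij}(v_i-v_j)$ with $i,j\in U$ cancel, so
$$|U|=\sum_{i\in U}\beta_iv_i+\sum_{i\in U,\,j\notin U}w_{ij}(v_i-v_j)\ge tF(t)+\sum_{j\notin U}\frac{P_j\delta_j}{1-\rho_j}.\tag{3.5}$$
Combining (3.4) and (3.5) gives
$$(t-1)F(t)\le\sum_{j\notin U}P_j\Big(1-\frac{\delta_j}{1-\rho_j}\Big).\tag{3.6}$$
A term on the right is positive only if $\rho_j<1-\delta_j$, and then it is at most $\beta_j(1-\delta_j)^2$. Adding $F(t)$ to both sides, we obtain
$$tF(t)\le2\int_0^1(1-s)F(t-s)\,ds\le F(t-1)\qquad(t\ge1).\tag{3.7}$$

We need two endpoint estimates. Taking $t=1$ in (3.5) gives
$$F(1)\le|\{i:v_i\ge1\}|\le\min\{n,\|v\|_1\}.$$
If $V\ge1$, take $t=V$. Then (3.6) implies $\sum P_j\delta_j\le\sum P_j$, so the indices with $\delta_j\le2$ carry at least half of $\sum P_j$. Since $P_j\le\beta_j$, (3.4) yields
$$F(V-2)\ge F(V)+\tfrac12\sum_{j\notin U}P_j\ge\tfrac12|U|\ge\tfrac12.\tag{3.8}$$
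If $V\ge k+2$, then (3.7) and (3.8) give $k!/2\le k!\,F(k)\le F(1)$. This proves (i).

For (ii) and $t\ge8$, put $\lambda(t)=\phi(t)-\ln4\ge\ln t$ and $\Psi(t)=\int_8^t\lambda(s)\,ds$. The number $H=\sup_{t\ge8}F(t)\exp\Psi(t)$ is finite because $F$ vanishes beyond $V$. Since $\lambda$ is increasing, (3.7) gives, for $t\ge9$,
$$F(t)\exp\Psi(t)\le\frac{2H}t\int_0^1(1-s)\exp(s\lambda(t))\,ds\le\frac{2H\exp\lambda(t)}{t\,\lambda(t)^2}\le\frac H2.$$
Hence $H\le F(8)\exp\Psi(9)\le n\exp\Psi(9)$.

We may assume $V-2\ge\Lambda_n$. Then (3.8) gives $\Psi(V-2)\le\ln n+O(1)$. As $\Psi(t)=t(\phi(t)+O(1))$, it follows that
$$(V-2)\big(\phi(\Lambda_n)-O(1)\big)\le\ln n+O(1).$$
Now (3.2) proves (ii). □

The next two lemmas pass from $M$ back to $A$.

**Lemma 3.3.** *If $A$ is a symmetric $B$-matrix and $J\ne\emptyset$, then $\|A_J^{-1}\|_\infty\le2\|M_J^{-1}\|_\infty$.*

*Proof.* Let $t_1>\dots>t_p$ be the distinct values of $r_i$ on $J$, and put $t_{p+1}=0$ and $h_k=t_k-t_{k+1}\ge0$. Let $u_k\in\mathbb R^J$ be the indicator of $\{i\in J:r_i\ge t_k\}$, so that $u_1\le\dots\le u_p=e$. Define
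$$A_k=M_J+\sum_{l\le k}h_lu_lu_l^T,\qquad Z_k=M_J-\sum_{l\le k}h_l(u_k-u_l)u_l^T .$$
Each $A_k$ is positive definite, $A_0=M_J$ and $A_p=A_J$.

The matrix $Z_k$ is a $Z$-matrix with $Z_k\ge M_J-G_J^T=(B_J^+)^T$. So it has positive column sums, and $Z_k^{-1}\ge0$. Moreover, $A_k=Z_k+u_ky^T$ with $y=\sum_{l\le k}h_lu_l\ge0$. Therefore
$$A_k^{-1}u_k=\frac{Z_k^{-1}u_k}{1+y^TZ_k^{-1}u_k}\ge0,\qquad A_{k-1}^{-1}u_k=(1+h_ku_k^TA_{k-1}^{-1}u_k)\,A_k^{-1}u_k\ge0.$$
It follows that
$$A_{k-1}^{-1}-A_k^{-1}=h_k(A_{k-1}^{-1}u_k)(A_k^{-1}u_k)^T\ge0.$$
Thus $A_J^{-1}\le M_J^{-1}$, and the case $k=p$ also gives $A_J^{-1}e\ge0$. In each row of $A_J^{-1}$, the positive entries sum to at most $\|M_J^{-1}\|_\infty$, and the negative entries have no larger total modulus. □

**Lemma 3.4.** *Let $A$ be a symmetric $B$-matrix, $J\ne\emptyset$, $\beta_i=(B^+e)_i$ and $v=M_J^{-1}e$. If $|(Ax)_i|\le\beta_i$ for $i\in J$ and $|x_i|\le1$ for $i\notin J$, then*
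$$\|x\|_\infty\le\min\left\{n-1,\ 1+\frac{2n\|v\|_\infty}{\|v\|_1}\right\}.$$

The first of these bounds is a row-scaled form of the result of [5].

*Proof.* Replacing $x$ by $-x$ if necessary, assume $\sigma=-e^Tx\ge0$. Put $\xi=x+e$ and $f=Ax+B^+e$. Then $B^+\xi=f+\sigma r$, with $0\le f_i\le2\beta_i$ on $J$ and $0\le\xi_i\le2$ outside $J$. Hence $B_J^+\xi_J\ge0$, and so $\xi\ge0$. Since $e^T\xi=n-\sigma$, we get $-1\le x_i\le n-1$.

For $t\ge0$ let $\psi(t)=\sigma t+\sum_{j=1}^n(t-r_j)_+\xi_j$. This function is nonnegative, and its slopes lie in $[0,n]$. As $M=B^++G$, for $i\in J$ we have
$$(M_J\xi_J)_i=\eta_i+\psi(r_i),\qquad\eta_i=f_i+\sum_{j\notin J}w_{ij}\xi_j.\tag{3.9}$$
Put $g=Ge$. Since $(M_Je)_i=\beta_i+g_i+\sum_{j\notin J}w_{ij}$, we have $0\le\eta\le2M_Je$ and $g_J\le M_Je$.

Multiplying (3.9) by $v_i$ and summing gives $\sum_{i\in J}v_i\psi(r_i)\le e^T\xi_J\le n$. Now multiply $\psi(r_i)\le\psi(r_j)+ng_{ij}$ by $v_j$ and sum over $j\in J$. We obtain
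$$\|v\|_1\,\psi(r_i)\le n+n\|v\|_\infty\,g_i.$$
Inserting this in (3.9) and applying $M_J^{-1}\ge0$ gives $\xi_i\le2+2n\|v\|_\infty/\|v\|_1$ on $J$. □

We now construct matrices that attain the growth in Lemma 3.2 and the factor 2 in Lemma 3.3 at the same time.

**Lemma 3.5.** *For all large $n$ there are a nonempty proper subset $S$, a number $\tau>0$ and a symmetric $Z$-matrix $M$ of order $n$, with positive row sums and at most three nonzero off-diagonal entries per row, such that*
$$\nu(M)\le1+O(\varepsilon_n),\qquad\max_i\alpha_i=O(\ln\ln n),$$
$$\|M^{-1}\|_\infty\ge(1-O(\varepsilon_n))\Lambda_n,\qquad\|(M+\tau ee^T)^{-1}\|_\infty\ge(2-O(\varepsilon_n))\Lambda_n.$$

*Proof.* Let $h=\lfloor(1-C\varepsilon_n)\Lambda_n\rfloor$, $s=\lceil\ln h\rceil$ and $\gamma=hs^2$. Since $\ln\gamma\le\phi(\Lambda_n)+O(1)$, (3.2) shows that $\gamma^h\le n$ for a sufficiently large absolute constant $C$. Also, $s$ has order $\ln\ln n$. Put
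$$Q=\begin{pmatrix}1+\frac1{sh}&-1\\-1&1+s\end{pmatrix}.$$

We arrange indices in levels $0,1,\dots,h$. For $1\le k\le h$, take $m_k=\gamma^{h-k}$ copies of $Q$, placing the first index of each copy in level $k$ and the second in level $k-1$. Set $m_0=m_{h+1}=0$. The direct sum $K$ of all these copies is positive definite and has order $m\le4\gamma^{h-1}$. Let $S$ be the union of the even levels.

Join the indices of each level by a path. Let $L$ be the Laplacian of the union of these paths, and put $K_\omega=K+\omega L$ for $\omega\ge0$. The added entries join indices on the same side, so they change neither the $\alpha_i$, nor the $c_i$, nor the crossing pairs. Hence $K_\omega$ has positive row sums, $\alpha_i\le1+s$, and $\nu(K_\omega)\le1+2/s$.

Let the columns of $E$ be the indicators of the levels; they span $\ker L$. As $\omega\to\infty$, the matrix $(I+\omega K^{-1/2}LK^{-1/2})^{-1}$ tends to the orthogonal projection onto $K^{1/2}\ker L$. Consequently
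$$K_\omega^{-1}\longrightarrow E\hat K^{-1}E^T,\qquad\hat K=E^TKE.$$
Here $\hat K$ is a $Z$-matrix with positive row sums, and
$$(\hat Kz)_k=m_k\Big(z_k-z_{k-1}+\frac{z_k}{sh}\Big)+m_{k+1}(z_k-z_{k+1}+sz_k).$$
Take $z_k=(1-2/s)k$. Then $(\hat Kz)_0\le0$, and for $k\ge1$,
$$(\hat Kz)_k\le m_k(1-1/s)+m_{k+1}sh\le m_k.$$
Thus $\hat Kz\le E^Te$, which gives $z\le\hat K^{-1}E^Te$. We may therefore fix $\omega$ so that $v=K_\omega^{-1}e$ satisfies $\|v\|_\infty\ge(1-3/s)h$. The matrix $M=K_\omega\oplus I_{n-m}$ then satisfies the first three estimates.

By Lemma 3.1, $e^Tv\le\nu(K_\omega)m\le2m$. Let $x=(v^T,-e^T/s)^T\in\mathbb R^n$. Since $n\ge\gamma m/4>(2s+1)m$ for large $n$, we have $e^Tx<0$. Choose $\tau>0$ with $\tau e^Tx=-(1-1/s)/2$. Every entry of $(M+\tau ee^T)x$ then equals $\pm(1+1/s)/2$, so
$$\|(M+\tau ee^T)^{-1}\|_\infty\ge\frac{2(1-3/s)h}{1+1/s}=(2-O(\varepsilon_n))\Lambda_n .$$
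□

**Theorem 3.1.** *Let $\Gamma_n(\mu)$ be the supremum of $\kappa(A)$ over all symmetric $B$-matrices $A$ of order $n$ such that $\mu_S(A)\le\mu$ for some $S$. Then, as $n\to\infty$, uniformly in $\mu\ge1$,*
$$\Gamma_n(\mu)=\Big(1+O\Big(\frac1{\ln\ln n}\Big)\Big)\max\left\{n,\ \frac{2\mu\ln n}{\ln\ln n+\ln\ln\ln n}\right\}.$$

*Proof.* For the upper bound, let $J\neq\emptyset$ and $x$ satisfy (2.4); the case $J=\emptyset$ is trivial. Put $\nu=\nu(B^+)\le\mu$, $v=(\nu M_J)^{-1}e$ and $V=\|v\|_\infty$. By Lemma 3.1, Lemma 3.2 applies to $\nu M_J$.

With $\beta$ as in Lemma 2.3, write $x=x'+x''$, where $x''$ vanishes outside $J$ and $A_Jx''_J=(1-\beta)(Ax)_J$. Lemma 3.4 applies to $x'$ and Lemma 3.3 bounds $x''$, so
$$\|x\|_\infty\le\min\Big\{n-1,\ 1+\frac{2nV}{\|v\|_1}\Big\}+2(1-\beta)\nu V.\tag{3.10}$$

(1) If $V\le\sqrt{\Lambda_n}$, the right side is at most $n+2\mu\sqrt{\Lambda_n}$.

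(2) If $V>\sqrt{\Lambda_n}$, Lemma 3.2(i) gives $\|v\|_1\ge\frac12\lfloor V-2\rfloor!\ge V^2$ for large $n$. By Lemma 3.2(ii), the right side is at most
$$1+\frac{2n}{\sqrt{\Lambda_n}}+2\mu\Lambda_n(1+O(\varepsilon_n)).$$

Since $\Lambda_n^{-1/2}=O(\varepsilon_n)$, both cases give the upper bound.

For the lower bound, first take $A=I+\tau ee^T$ with $\tau>0$, so that $B^+=I$ and $\mu_S(A)=1$. The vector with $x_1=(1+\tau(n-1))/(1+\tau)$ and all other entries $-1$ satisfies (2.4) for $J=\{1\}$. Letting $\tau\to\infty$ gives $\Gamma_n(\mu)\ge n-1$.

It remains to treat $2\mu\Lambda_n>n$. Take $M,S,\tau$ from Lemma 3.5 and put
$$t=\nu(M)/\mu,\qquad A=t(M+\tau ee^T).$$
Each row of $M$ has an off-diagonal zero. Hence $B^+=tM$, and $A$ is a symmetric $B$-matrix. Since $\mu>n/(2\Lambda_n)$, all the $\alpha_i$ of $tM$ are at most 1 for large $n$. Lemma 2.3 gives $\mu_S(A)=\nu(tM)=\mu$, while
$$\kappa(A)\ge\|A^{-1}\|_\infty\ge(2-O(\varepsilon_n))\mu\Lambda_n.$$
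□

Lemmas 3.2 and 3.5 also identify the factor missing from [1, Lemma 2.2] in the symmetric diagonally dominant case.

**Corollary 3.1.** *Over all $S$ and all symmetric $Z$-matrices $M$ of order $n$ with positive row sums,*
$$\sup\frac{\|M^{-1}\|_\infty}{\nu(M)}=(1+O(\varepsilon_n))\Lambda_n.$$

Next we give an explicit bound and compare it with (1.1) and with the bound $(n-1)/\beta$ of [5].

**Theorem 3.2.** *Let $A$ be a symmetric $B$-matrix, $\beta=\min\{1,\beta_1,\dots,\beta_n\}$ and $\ell_n=2+\min\{k:k!>2n\}$. For every $S$,*
$$\kappa(A)\le n-1+2\ell_n(1-\beta)\,\nu(B^+).\tag{3.11}$$
*If $n\ge29$, the right side is at most $(n-1)\min\{\mu_S(A),1/\beta\}$.*

*Proof.* Lemma 3.2(i) gives $V<\ell_n$ in (3.10), which proves (3.11). With $\mu=\mu_S(A)$, Lemma 2.3 gives
$$(1-\beta)\nu(B^+)\le\mu\min\{1,\mu-1\}\le2(\mu-1),\qquad(1-\beta)\nu(B^+)\le\frac1\beta-1.$$
So it suffices to show that $4\ell_n\le n-1$. For $29\le n\le59$ we have $\ell_n=7$. For $n\ge60$, the integer $k=\ell_n-2$ is at least 6, and $n\ge(k-1)!/2\ge4k+9$. □

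We now turn to all symmetric $S$-$SDDS$-$B$ matrices. The next lemma shows that a large gap in a solution of the homogeneous equations must come from a crossing pair.

**Lemma 3.6.** *Let $A$ be a symmetric $S$-$SDDS$-$B$ matrix. Put $\chi=1$ if $A$ is a $Z$-matrix, and $\chi=n$ otherwise. Suppose that $\theta>0$, $U\ne\emptyset$ and*
$$(Ax)_i=0,\quad|x_i|>\chi\theta\quad(i\in U),\qquad|x_j|\le\theta\quad(j\notin U).$$
*Then $B^+$ has a crossing pair $(i,j)$ with $i\in U$, $j\notin U$ and $|x_i|\le\rho_i|x_j|$.*

*Proof.* Here $\alpha_i,\rho_i$ refer to $B^+$. Assume there is no such pair. Let $U^\pm=\{i\in U:\pm x_i>0\}$ and $\hat g_i=\sum_{j\sim i}g_{ij}$. We claim that, if $W\in\{U^+,U^-\}$ is nonempty, then
$$\sum_{i\in W}x_i(Mx)_i>\sum_{i\in W}\hat g_ix_i^2.\tag{3.12}$$
Indeed, $|b_{ij}|=w_{ij}+g_{ij}$ for $i\neq j$, so
$$(Mx)_i-\hat g_ix_i=\sum_{j\sim i,\,j\neq i}w_{ij}(x_i-x_j)+\sum_{j\not\sim i,\ w_{ij}>0}w_{ij}\Big(\frac{x_i}{\rho_i}-x_j\Big)+\zeta_ix_i.$$
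Here $\zeta_i\ge0$, and $\zeta_i=\alpha_i>0$ if the second sum is empty.

Multiply by $x_i$ and sum over $W$. Each pair on the same side contributes a nonnegative amount. A pair from the second sum lying inside $W$ contributes $w_{ij}(x_i^2/\rho_i+x_j^2/\rho_j-2x_ix_j)$, which is positive because $\rho_i\rho_j<1$. A pair leaving $W$ contributes $w_{ij}(x_i^2/\rho_i-x_ix_j)$. This is positive by our assumption if $j\notin U$, and by the signs if $j\in U\setminus W$. This proves (3.12).

If $A$ is a $Z$-matrix, then $A=M$ and (3.12) is already a contradiction. Otherwise $\chi=n$, and we may assume $e^Tx\le0$. Then $U^-\ne\emptyset$, and $(B^+x)_i=-r_ie^Tx\ge0$ for $i\in U$.

Let $p\in U^-$ minimize $x$. By (2.1), some crossing pair $(p,j)$ has $|x_p|\le-\rho_px_j$, and our assumption forces $j\in U^-$. So an index $p'$ minimizing $x$ on the side opposite to $p$ lies in $U^-$, and $|x_p|\le\rho_p|x_{p'}|$. Applying (2.1) at $p'$ gives $|x_{p'}|\le\rho_{p'}|x_p|$. Hence $\rho_p\rho_{p'}\ge1$. By Definition 2.1, $b_{pp'}=b_{p'p}=0$, so $r_p=a_{pp'}=r_{p'}$.

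Choose $\lambda>0$ with $\lambda\sum_{i\in U^-}|x_i|=n\theta$. Let $z$ equal $x$ on $U^+$, $(1+\lambda)x$ on $U^-$, and $0$ elsewhere. Then
$$e^Tz\le e^Tx\le0,\qquad\|z-x\|_1\le2n\theta.$$
By (3.1) and (3.12),
$$0=z^TAx>\int_0^\infty\Big[\sum_{i\in U\cap T_t}\big|\{j\notin T_t:j\sim i\}\big|\,x_i^2+(\mathbf 1_{T_t}^Tz)(\mathbf 1_{T_t}^Tx)\Big]dt.$$

We show that the integrand is nonnegative, which is a contradiction. This is clear if $T_t=\langle n\rangle$ or $T_t\cap U=\emptyset$. In every other case there are $i\in U\cap T_t$ and $j\notin T_t$ on the same side:

* if $t<r_p$, take any $j\notin T_t$ and choose $i\in\{p,p'\}$;
* if $t\ge r_p$, take any $i\in U\cap T_t$ and choose $j\in\{p,p'\}$.

So the sum exceeds $n^2\theta^2$, while the product is at least $-\frac14\|z-x\|_1^2\ge-n^2\theta^2$. □

**Theorem 3.3.** *Let $n\ge2$, $\mu\ge2$ and $m=\lfloor n/2\rfloor$. Let $\Gamma_n^*(\mu)$ be the supremum of $\kappa(A)$ over all $S$ and all symmetric $S$-$SDDS$-$B$ matrices of order $n$ with $\mu_S(A)\le\mu$. Then*
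$$(\mu-1)^m\le\Gamma_n^*(\mu)\le\big(n\max\{n,\mu-1\}\big)^m+\sqrt n\,\mu.$$
*If $A$ is also required to be a $Z$-matrix, the supremum lies between $(\mu-1)^m$ and $(\mu-1)^m+\sqrt n\,\mu$.*

*Proof.* Write a vector satisfying (2.4) as $x+y$, where $y$ vanishes outside $J$ and $(Ax)_J=0$. Lemmas 2.3 and 3.1 give $\|y\|_\infty\le\|y\|_2\le\sqrt n\,\mu$. If $J=\langle n\rangle$, then $x=0$. Otherwise relabel so that $|x_1|\ge\dots\ge|x_n|$, and put $\xi_k=\max\{|x_k|,1\}$. Then $\xi_n=1$.

Call $k$ a *gap* if $\xi_k>\chi\xi_{k+1}$. At a gap, Lemma 3.6 applies with $U=\{1,\dots,k\}\subseteq J$ and $\theta=\xi_{k+1}$. It gives a crossing pair $(i,j)$ with $i\le k<j$ and $|x_i|\le\rho_i|x_j|$. In particular, $\xi_k\le(\mu-1)\xi_{k+1}$.

Suppose $k+1$ is also a gap, with pair $(i',j')$. If $j=i'=k+1$, then $|x_i|\le\rho_i\rho_j|x_{j'}|\le|x_{j'}|$, which is impossible. So $j\ge k+2$ or $i'\le k$, and in either case $\xi_k\le(\mu-1)\xi_{k+2}$.

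Consequently, any one ratio $\xi_k/\xi_{k+1}$, and any product of two consecutive ratios, is at most $\chi\max\{\chi,\mu-1\}$. The $n-1$ ratios split into $m$ such groups. This proves both upper bounds.

For the lower bound, fix $0<\rho<\mu-1$ and let $S=\{i:i\equiv0,1\pmod4\}$. Define a symmetric tridiagonal $Z$-matrix of order $2m$ by $a_{i,i+1}=-t^{2i}$, with the diagonal chosen so that
$$\alpha_i=t^{2i}/\rho\quad(i\text{ odd}),\qquad\alpha_i=t^{2i-1}\quad(i\text{ even}).$$
If $n$ is odd, append the block $(1)$. The crossing pairs join $2k-1$ and $2k$, and $\rho_{2k-1}=\rho$, $\rho_{2k}=1/t$. For large $t$ the matrix is $S$-$SDDS$, all $\alpha_i\ge1$, and
$$\mu_S(A)=\frac{1+\rho}{1-\rho/t}\le\mu.$$

Take $J=\{1,\dots,2m-1\}$, $(Ax)_J=0$ and $x_i=1$ outside $J$. By Lemmas 2.2 and 3.1, $x\ge0$. Hence $x_i\ge(t^{2i}/a_{ii})x_{i+1}$ for $i\in J$. As $t\to\infty$, this factor tends to $\rho$ for odd $i$ and to 1 for even $i$. Thus $\liminf_{t\to\infty}x_1\ge\rho^m$. Letting $\rho\uparrow\mu-1$ completes the proof. □

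## 4. An application

The first example illustrates Theorem 3.2. The second shows that symmetry cannot be dropped.

**Example 1.** Let $n=1000$ and $0<\eta<0.01$. Let $K$ be the direct sum of 500 copies of
$$\begin{pmatrix}0.01+\eta&-0.01\\-0.01&0.03\end{pmatrix},$$
and let $S$ contain exactly one index of each copy. Let $L$ be the Laplacian of any graph with nonnegative weights and no edge between $S$ and $\bar S$. For $\tau\ge0$, the matrix $A=K+L+\tau ee^T$ is a symmetric $B$-matrix with $B^+=K+L$, $\beta=\eta$ and
$$\mu_S(A)=\nu(B^+)=\frac{0.04}{0.0002+0.03\eta}<200.$$
As $\eta\to0$, the bound $999/\eta$ of [5] diverges, and the right side of (1.1) tends to $199800$. Since $\ell_{1000}=9$, Theorem 3.2 gives
$$\kappa(A)\le999+18\cdot200=4599$$
for all such $\eta$, $L$ and $\tau$.

**Example 2.** Let $0<\eta<1$, $\theta=1-\eta$, $S=\{1,4\}$ and
$$A=\begin{pmatrix}1&-\theta&0&0\\0&1/\eta&-\theta/\eta&0\\0&0&1&-\theta\\-\theta/\eta&0&0&1/\eta\end{pmatrix}.$$
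This is a $B$-matrix with $B^+=A$. All $\alpha_i=1$ and $(c_1,c_2,c_3,c_4)=(\theta,0,\theta,0)$, so $\mu_S(A)=\nu(A)=1+\theta<2$. On the other hand,
$$\kappa(A)\ge\|A^{-1}\|_\infty\ge(A^{-1}e)_1=\frac{1+\theta\eta}{1-\theta^2}>\frac1{2\eta}.$$
For $\eta=0.01$ this exceeds 50, whereas the right side of (1.1) is $5.97$. Letting $\eta\to0$ and appending an identity block shows that, for every $n\ge4$, $\kappa$ is unbounded on the $B$-matrices with $\mu_S(A)\le2$.

## 5. Conclusions

For symmetric $B$-matrices, the best error bound in terms of $n$ and an upper bound $\mu$ on $\mu_S(A)$ is asymptotically $\max\{n,2\mu\Lambda_n\}$. For large $\mu$, the factor $n-1$ in [1] can therefore be reduced to $(2+o(1))\ln n/\ln\ln n$, and no further. On the whole symmetric $S$-$SDDS$-$B$ class the best exponent of $\mu$ is $\lfloor n/2\rfloor$, and without symmetry there is no finite bound for $n\ge4$ and $\mu\ge2$.

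We have not determined the best dependence on $n$ in Theorem 3.3 for matrices with positive off-diagonal entries, nor whether (1.1) holds for all symmetric $B$-matrices of order below 29.
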